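# The Sample Complexity of Large-Margin Learning under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples a large-margin linear classifier needs under a given distribution. Sabato, Srebro and Tishby answered this question for independent sub-Gaussian features, and showed that the covariance matrix cannot answer it in general. We prove two-sided bounds for every distribution, with no moment or independence assumptions. They are governed by a tradeoff between dimension and distortion: the least $k$ such that most of the data lies within distance $\gamma\sqrt k$ of a $k$-dimensional subspace, where $\gamma$ is the margin. This quantity determines when margin bounds become valid, and gives the uniform convergence rate of the ramp loss up to a logarithm of that rate. A labeled version of it treats each joint distribution separately. We also show how to approximate the unlabeled quantity in polynomial time from samples.

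## 1 Introduction

Margin bounds are the standard explanation for the success of linear classifiers in high dimension. They say that a unit vector which separates most of the sample with margin $\gamma$ also classifies new points well, once the sample is large compared with either the dimension or $\mathbb E\|X\|^2/\gamma^2$ [1, 10]. Each of these thresholds is tight for some distribution. For the distribution at hand, both can be arbitrarily pessimistic.

Sabato, Srebro and Tishby [13] therefore sought a quantity that determines the sample complexity of each distribution. They studied *margin-error minimization* (MEM) and proposed the *margin-adapted dimension* $k_\gamma$. This is the least $k$ for which the eigenvalues of $\mathbb E XX^\top$ beyond the $k$-th sum to at most $\gamma^2k$. They proved that $\tilde O(k_\gamma/\varepsilon^2)$ examples always suffice for excess error $\varepsilon$, and that $\Omega(k_\gamma)$ are necessary when the features are independent and sub-Gaussian. They also showed that a nontrivial lower bound for general distributions must use more than the covariance matrix. This left open which property of a general distribution controls large-margin learning.

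We approach the question through an idea of Gottlieb, Kontorovich and Krauthgamer [6]. They call a data set *elastic* if a small distortion moves it onto a low-dimensional witness. They bound its Rademacher complexity by a dimension term plus a distortion term, and optimize the tradeoff by a bicriteria algorithm. In their work the tradeoff supplies upper bounds. We show that when distortion is charged to each point separately, rather than on average, it supplies lower bounds as well: whenever no good witness exists, large-margin classifiers can overfit.

**Our contribution.** We begin with bounds that depend only on the marginal $\mu$ of $X$. Let $d(p)$ be the least $k\ge1$ such that all but a $p$-fraction of $\mu$ lies within $\gamma\sqrt k$ of a subspace of dimension at most $k$. Let $M(\varepsilon)$ be the sample size from which the margin bound holds with additive error $\varepsilon$ for every labeling. Theorem 3.6 shows that for every $\mu$,
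$$c\,\varepsilon^2d(4\varepsilon)-C/\varepsilon\ \le\ M(\varepsilon)\ \le\ C\,d(\varepsilon/2)/\varepsilon^2 .$$
As in [13], the two sides differ by a power of $\varepsilon$. For the ramp loss we determine the dependence on accuracy too: Theorem 3.5 places its uniform deviation on $n$ examples, up to an additive $n^{-1/2}$, between $c\,r_n$ and $C\,r_n\log(2/r_n)$, where
$$r_n=\sup_{0<p\le1}\ \min\Big\{p,\ \sqrt{p\,d(p)/n}\Big\}. \tag{1}$$
We also remove the logarithmic factors from the upper bound of [13]; see Corollary 3.3.

In Section 4 we fix the labels as well. The resulting principle is that memorization gives a training point $x$ an extra margin of $\operatorname{dist}(x,T)/\sqrt k$, for a suitable subspace $T$ whose dimension $k$ is proportional to $n$. For every joint distribution, Theorem 4.1 bounds from both sides the sample size at which training margin error $a$ guarantees test error $b$. At fixed accuracy the bounds agree up to constant factors, after a small change in $a$ and $\gamma$ and a factor of two in $b$.

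This characterizes MEM with a positive optimization tolerance whenever the noise level is at most a constant times that tolerance (Corollary 4.3). For exact minimizers, the formulation used in [13], our characterization is weaker: it holds up to a polynomial, and for separable distributions (Corollary 4.4). An example shows that the linear lower bound fails without the tolerance.

Finally, Section 5 gives a bicriteria approximation of $d(p)$ from unlabeled data, using only inner products.

**Related Work.** To our knowledge, [13] is the strongest earlier result on this question. Its upper bound already splits the data into a low-dimensional part and a small-norm part. Our Lemma 3.1 follows its two-stage covering argument, with generic chaining in place of an entropy sum. The sharp margin bounds of [7, 11] are tight in the worst case over distributions. Learning under a fixed marginal goes back to [2], and [4] is a recent treatment. Those works concern abstract hypothesis classes rather than the geometry of margins. For Gaussian features, Zhou et al. [19] compare the training loss with a Moreau envelope of the test loss. Our relaxed margin error plays a similar role for arbitrary distributions.

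The lower bounds of Section 3 use a regularized form of Tyler's scatter matrix [17, 14], which corresponds to Forster's radial isotropic position [5]. The alternative between this position and a heavy subspace is exploited in [8, 3]. We need a version in which the points are only near the subspace. Sections 4 and 5 use the distance of each point from the span of the others, a familiar tool for random matrices [16].

## 2 Definitions and notation

The data lies in $\mathbb R^N$, whose unit ball is $B$. For a subspace $T$, the orthogonal projection is $P_T$, and $\operatorname{dist}(x,T)=\|x-P_Tx\|$. The letter $k$ denotes a positive integer. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Learning.** The examples $(X_i,Y_i)$, $i\le n$, are drawn independently from a distribution $D$ on $\mathbb R^N\times\{-1,1\}$ with marginal $\mu$. We write $Z=YX$ and fix $\gamma>0$. Let
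$$L_t(w)=\mathbb P(\langle w,Z\rangle\le t),$$
and let $\hat L_t(w)$ be the corresponding sample frequency. Thus $L_0$ is the test error and $\hat L_\gamma$ is the training margin error. The noise level is $\ell=\inf_{w\in B}L_\gamma(w)$.

With $\phi(t)=\min\{1,\max\{0,1-t\}\}$, the *ramp loss* is $R(w)=\mathbb E\,\phi(\langle w,Z\rangle/\gamma)$, and $\hat R$ is its sample version. Note that $L_0\le R$ and $\hat R\le\hat L_\gamma$. We put
$$U_n=\sup_D\ \mathbb E\sup_{w\in B}|R(w)-\hat R(w)|,$$
where $D$ ranges over the distributions with marginal $\mu$.

**Sample complexity.** The sample complexity of a property is the least $n_0\ge1$ such that, for each $n\ge n_0$, the property holds with probability at least $3/4$. We consider three properties.

- $M(\varepsilon)$ refers to: $L_0(w)\le\hat L_\gamma(w)+\varepsilon$ for all $w\in B$. Here we take the worst $D$ with marginal $\mu$.
- $M_\gamma(a,b)$ refers to: every $w\in B$ with $\hat L_\gamma(w)\le a$ has $L_0(w)\le b$.
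- $m_\tau(\varepsilon)$ refers to: every $w\in B$ with $\hat L_\gamma(w)\le\min_B\hat L_\gamma+\tau$ has $L_0(w)\le\ell+\varepsilon$.

The last two are defined for a given $D$, and $m_0$ is the quantity of [13] at confidence $3/4$. The failure events are projections of Borel sets, so they are measurable in the completed probability space.

**Elasticity.** Adapting the terminology of [6], we call $\mu$ *$(p,k)$-elastic* if some subspace $T$, the *witness*, satisfies
$$\dim T\le k\qquad\text{and}\qquad\mu\big(\operatorname{dist}(X,T)>\gamma\sqrt k\big)\le p .$$
Then $d(p)$ is the least $k$ for which $\mu$ is $(p,k)$-elastic. The *relaxed margin error* is
$$L^{T,k}_\gamma(w)=\mathbb P\Big(\langle w,Z\rangle+\operatorname{dist}(X,T)/\sqrt k\le\gamma\Big).$$
If $T$ witnesses $(p,k)$-elasticity, then
$$L_0(w)\le L^{T,k}_\gamma(w)+p\qquad\text{for all }w. \tag{2}$$

**Rademacher complexity.** For a bounded set $\Theta\subset\mathbb R^n$, let $\operatorname{Rad}(\Theta)=\mathbb E\sup_{\theta\in\Theta}\sum_i\sigma_i\theta_i$, with independent uniform signs $\sigma_i$. Define $\operatorname{Gau}(\Theta)$ in the same way with standard Gaussians, so that $\operatorname{Rad}\le2\operatorname{Gau}$.

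For a class of $[0,1]$-valued functions, let $\mathfrak R_n$ be $1/n$ times the expected value of $\operatorname{Rad}$ on its restriction to the sample. Both $\sup_f(\mathbb Ef-\hat{\mathbb E}f)$ and $\sup_f(\hat{\mathbb E}f-\mathbb Ef)$ have expectation at most $2\mathfrak R_n$. Moreover, with probability at least $1-\delta$,
$$\sup_f(\mathbb Ef-\hat{\mathbb E}f)\le2\mathfrak R_n+\sqrt{\log(1/\delta)/(2n)}; \tag{3}$$
see [12, Theorem 3.1].

**Chaining and covering numbers.** Let
$$\Gamma(\Theta)=\inf\ \sup_{\theta\in\Theta}\sum_{s\ge0}2^{s/2}\operatorname{dist}(\theta,\Theta_s),$$
where the infimum is over subsets $\Theta_s\subset\Theta$ with $|\Theta_0|=1$ and $|\Theta_s|\le2^{2^s}$. Talagrand's majorizing measure theorem [15], in the form of [18, Theorem 8.6.1], states that
$$c\,\Gamma(\Theta)\le\operatorname{Gau}(\Theta)\le C\,\Gamma(\Theta). \tag{4}$$

A set of indices $I$ is *shattered* by $\Theta$ if, for some thresholds $t_i$, the sets $\{i\in I:\theta_i>t_i\}$ with $\theta\in\Theta$ include every subset of $I$. Haussler's bound [9] implies the following. If $\Theta\subset[0,1]^n$ shatters no $k+1$ indices, then for $0<t\le1$ it has a subset of size at most $(C/t)^{2k}$ that is within Euclidean distance $t\sqrt n$ of each of its points.

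## 3 Sample complexity: worst-case labels

We first show that a witness implies generalization (Section 3.1). We then construct coordinates in which the absence of a witness can be exploited (Section 3.2). Sections 3.3 and 3.4 combine the two.

### 3.1 Rademacher and generalization bounds

**Lemma 3.1.** *Let $u_1,\dots,u_n$ lie in a subspace of dimension at most $k$, and let $v_1,\dots,v_n$ be arbitrary vectors. Let each $\phi_i:\mathbb R\to[0,1]$ be nonincreasing, and also $1$-Lipschitz if $v_i\ne0$. Then*
$$\mathbb E\sup_{w\in B}\sum_i\sigma_i\phi_i(\langle w,u_i+v_i\rangle)\le C\sqrt{kn}+C\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$

**Remark.** The bound has the shape of the Euclidean bound in [6]. Here the $u_i$ may be arbitrarily long, which will allow us to rescale each example separately.

*Proof.* Put $V=(\sum_i\|v_i\|^2)^{1/2}$ and $E=\{(\langle w,v_i\rangle)_i:w\in B\}$. Then $\operatorname{Gau}(E)=\mathbb E\|\sum_ig_iv_i\|\le V$. By (4), there are sets $E_s\subset E$ of the allowed sizes with
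$$\sum_s2^{s/2}\operatorname{dist}(e,E_s)\le CV\qquad\text{for all }e\in E.$$
For $x\in\mathbb R^N$ and $e\in E$, define $\theta(x,e)=(\phi_i(\langle x,u_i\rangle+e_i))_i$. Let $\Theta^e=\{\theta(x,e):x\in\mathbb R^N\}$ and $\Theta=\bigcup_e\Theta^e$. It suffices to bound $\Gamma(\Theta)$. Since $e_i=0$ whenever $v_i=0$, we have $\|\theta(x,e)-\theta(x,e')\|\le\|e-e'\|$.

No $\Theta^e$ shatters a set $I$ of $k+1$ indices. Indeed, take a nontrivial relation $\sum_{i\in I}\alpha_iu_i=0$. Suppose that $x$ realizes the subset $\{i:\alpha_i>0\}$ and $x'$ realizes its complement. Monotonicity gives $\alpha_i\langle x'-x,u_i\rangle>0$ whenever $\alpha_i\neq0$, which contradicts the relation.

By Haussler's bound, $\Theta^e$ therefore has a subset $\Theta^e_s$ of size at most $2^{2^s}$ and covering radius at most $C\sqrt n\,2^{-2^s/(2k)}$. Set $\Theta_{s+1}=\bigcup_{e\in E_s}\Theta^e_s$, which has size at most $2^{2^{s+1}}$. Let $\Theta_0$ be any single point of $\Theta$. For every $\theta=\theta(x,e)$,
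$$\sum_{s\ge0}2^{s/2}\operatorname{dist}(\theta,\Theta_s)\le\sqrt n+\sum_{s\ge0}2^{(s+1)/2}\Big(\operatorname{dist}(e,E_s)+C\sqrt n\,2^{-2^s/(2k)}\Big)\le CV+C\sqrt{kn}.$$
A second application of (4) finishes the proof. ∎

**Theorem 3.2.** *Fix any $D$ and any subspace $T$ with $\dim T\le k$. With probability at least $1-\delta$, every $w\in B$ satisfies*
$$L^{T,k}_\gamma(w)\le\hat L_\gamma(w)+C\sqrt{k/n}+\sqrt{\log(1/\delta)/(2n)}.$$

*Proof.* Write $r(z)=\operatorname{dist}(z,T)/\sqrt k$, and define
$$f_w(z)=\begin{cases}\phi\big(1+(\langle w,z\rangle-\gamma)/r(z)\big)&\text{if }r(z)>0,\\ \mathbf 1\{\langle w,z\rangle\le\gamma\}&\text{if }r(z)=0.\end{cases}$$
Then $\mathbf 1\{\langle w,z\rangle+r(z)\le\gamma\}\le f_w(z)\le\mathbf 1\{\langle w,z\rangle\le\gamma\}$.

Apply Lemma 3.1 as follows. If $r_i=r(Z_i)>0$, take
$$u_i=P_TZ_i/r_i,\qquad v_i=(Z_i-P_TZ_i)/r_i,\qquad\phi_i(t)=\phi(1+t-\gamma/r_i).$$
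Otherwise take $u_i=Z_i$, $v_i=0$ and $\phi_i(t)=\mathbf 1\{t\le\gamma\}$. In both cases $\|v_i\|^2\le k$. Hence the class $\{f_w:w\in B\}$ has $\mathfrak R_n\le C\sqrt{k/n}$, and (3) applies. ∎

**Corollary 3.3.** *Suppose that $\mathbb E\|X\|^2<\infty$ and $k_\gamma\ge1$. Then $U_n\le C\sqrt{k_\gamma/n}$ and $m_0(\varepsilon)\le Ck_\gamma/\varepsilon^2$ for $0<\varepsilon<1$.*

*Proof.* Let $T$ be spanned by the top $k_\gamma$ eigenvectors of $\mathbb EXX^\top$, so that $\mathbb E\operatorname{dist}(X,T)^2\le\gamma^2k_\gamma$. Apply Lemma 3.1 with $u_i=P_TZ_i/\gamma$ and $v_i=(Z_i-P_TZ_i)/\gamma$. By Jensen's inequality, the ramp class has $\mathfrak R_n\le C\sqrt{k_\gamma/n}$. The vector $w=0$ makes both one-sided deviations nonnegative, so
$$\mathbb E\sup_{w\in B}|R(w)-\hat R(w)|\le4\mathfrak R_n. \tag{5}$$
For the second claim, fix $w^*\in B$ with $L_\gamma(w^*)\le\ell+\varepsilon/3$. Every minimizer $w$ of $\hat L_\gamma$ satisfies $L_0(w)\le\hat L_\gamma(w^*)+\sup_B(R-\hat R)$. Now use (3) and Hoeffding's inequality. ∎

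### 3.2 A change of coordinates

**Lemma 3.4.** *For every $\mu$ and all $\kappa,\theta>0$, there is a matrix $0\prec A\preceq I$ with the following properties. Put*
$$q(x)=x^\top Ax,\qquad s(x)=\sqrt{\theta+q(x)},\qquad\psi(x)=\frac{A^{1/2}x}{s(x)},\qquad\pi(x)=\|\psi(x)\|^2=\frac{q(x)}{\theta+q(x)},$$
*and let $\bar\pi=\mathbb E\,\pi(X)$. Then:*

*(a) $\mathbb E\,\psi(X)\psi(X)^\top\preceq I/\kappa$.*

*(b) Some subspace $T$ has $\dim T\le2\kappa\bar\pi$ and $\operatorname{dist}(x,T)^2\le2q(x)$ for all $x$.*

*Proof.* On the compact convex set $\{A:\alpha I\preceq A\preceq I\}$, consider the map
$$\Phi(A)=\Big(I+\kappa\,\mathbb E\frac{XX^\top}{\theta+X^\top AX}\Big)^{-1}.$$
The integrand has norm at most $1/\alpha$, so $\Phi$ is continuous. Clearly $\Phi(A)\preceq I$, and
$$\alpha\|\Phi(A)^{-1}\|\le\alpha+\kappa\,\mathbb E\frac{\alpha\|X\|^2}{\theta+\alpha\|X\|^2}.$$
By dominated convergence, the right side is at most $1$ for small $\alpha>0$. For such $\alpha$ the set is mapped into itself, and Brouwer's theorem gives a fixed point $A$.

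Multiplying the identity $A^{-1}=\Phi(A)^{-1}$ on both sides by $A^{1/2}$ yields $\kappa\,\mathbb E\,\psi\psi^\top=I-A$. This proves (a), and shows that $\operatorname{tr}(I-A)=\kappa\bar\pi$. For (b), let $T$ be spanned by the eigenvectors of $A$ with eigenvalue below $1/2$. ∎

We will use repeatedly that $\langle A^{1/2}h,x\rangle=s(x)\langle h,\psi(x)\rangle$ and $\|A^{1/2}h\|\le\|h\|$. We abbreviate $\psi(X_i),\pi(X_i),s(X_i)$ to $\psi_i,\pi_i,s_i$.

### 3.3 The ramp loss

**Theorem 3.5.** *For every $\mu$, $\gamma$ and $n$, with $r_n$ as in (1),*
$$c\,r_n\le U_n+n^{-1/2}\le C\,r_n\log(2/r_n).$$
*Moreover, for every integer $J\ge0$,*
$$U_n\le C\Big(2^{-J}+\sum_{j=1}^J\sqrt{2^{-j}d(2^{-j})/n}\Big). \tag{6}$$

**Remark.** The margin is the same on both sides, and no constant depends on $\mu$ or $N$.

*Proof. Upper bound.* Let $k_j=d(2^{-j})$, with witness $T_j$. Assign each example to the first $j\le J$ for which $\operatorname{dist}(X_i,T_j)\le\gamma\sqrt{k_j}$. The number $n_j$ assigned to $j$ has mean at most $2^{-j+1}n$. The number left unassigned has mean at most $2^{-J}n$.

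Split the Rademacher sum accordingly. By Lemma 3.1, applied to the components of $Z_i/\gamma$ in $T_j$ and $T_j^\perp$, group $j$ contributes at most $C\sqrt{k_jn_j}$. Each unassigned example contributes at most $1$. Jensen's inequality and (5) give (6).

Note that $n^{-1/2}\le r_n\le1$, and we may assume $r_n<1$. Take the largest $J$ with $2^{-J}>r_n$. Then $2^{-J}\le2r_n$, and by (1) each summand in (6) is at most $r_n$. This proves the upper bound.

*Lower bound.* Values of $p$ with $d(p)=1$ contribute at most $n^{-1/2}$ to (1). So fix $p$ with $k:=d(p)-1\ge1$. It suffices to show that $U_n\ge c\min\{p,\sqrt{pk/n}\}$.

Apply Lemma 3.4 with $\kappa=k/p$ and $\theta=\gamma^2k/2$. We claim that
$$\bar\pi>p/2. \tag{7}$$
Otherwise the subspace in (b) has dimension at most $k$, and
$$\mu\big(\operatorname{dist}(X,T)>\gamma\sqrt k\big)\le\mu(q>\theta)=\mu(\pi>1/2)\le p.$$
This contradicts $k<d(p)$.

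Choose the labels $Y_i=\operatorname{sgn}(g_i)$, where the $g_i$ are standard Gaussians independent of each other and of the inputs. The function $\operatorname{clip}(t)=\phi(-t)-\phi(t)$ truncates $t$ to $[-1,1]$. For these labels $R(w)=R(-w)$. Hence every random $w\in B$ satisfies
$$2U_n\ge\mathbb E\big[\hat R(-w)-\hat R(w)\big]=\frac1n\sum_i\mathbb E\big[Y_i\operatorname{clip}(\langle w,X_i\rangle/\gamma)\big]. \tag{8}$$
Let $\Pi$ be the nearest-point projection onto $B$. We take
$$w=A^{1/2}\,\Pi\Big(\lambda\sum_jg_j\psi_j\Big),\qquad\lambda=\frac1{6\sqrt{1+n\bar\pi}}.$$

Fix $i$, and put $h=\sum_{j\ne i}g_j\psi_j$ and
$$t_\pm=\frac{s_i}\gamma\Big\langle\Pi\big(\lambda h\pm\lambda|g_i|\psi_i\big),\psi_i\Big\rangle .$$
Averaging over the sign of $g_i$ shows that the $i$-th expectation in (8) equals $\frac12\mathbb E[\operatorname{clip}(t_+)-\operatorname{clip}(t_-)]$. Projection onto a convex set satisfies $\langle\Pi x-\Pi x',x-x'\rangle\ge0$, so $t_+\ge t_-$ always. We may therefore restrict this expectation to any event.

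Given $X_i$, Markov's inequality and Lemma 3.4(a) show that, with probability at least $c$,
$$\tfrac12\le|g_i|\le1,\qquad\sum_{j\ne i}\pi_j\le4n\bar\pi,\qquad v^2:=\sum_{j\ne i}\langle\psi_j,\psi_i\rangle^2\le4n/\kappa.$$
Condition on inputs and a value of $|g_i|$ with these properties. Now $h$ is a centered Gaussian vector, and $\xi=\langle h,\psi_i\rangle$ has variance $v^2$. Put
$$\beta=\lambda s_i/\gamma,\qquad\omega=|g_i|\pi_i,\qquad\zeta=\max\{\omega,1/\beta\}.$$
The event $|\xi|\le\zeta$ has probability at least $c\min\{1,\zeta/v\}$, where a ratio with denominator $v=0$ is read as $\infty$.

Conditioning on this event does not increase $\mathbb E\|h\|^2$, because $h$ is $\xi$ times a fixed vector plus an independent centered vector. Since $\mathbb E\|\lambda h\|^2\le1/9$, we have $\|\lambda h\|\le1/2$ with conditional probability at least $1/2$. In that case $\Pi$ fixes both vectors in the definition of $t_\pm$, so $t_\pm=\beta(\xi\pm\omega)$. Therefore
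$$\operatorname{clip}(t_+)-\operatorname{clip}(t_-)=\beta\cdot\operatorname{length}\big([\xi-\omega,\xi+\omega]\cap[-1/\beta,1/\beta]\big)\ge\min\{\beta\omega,1\}.$$
The inequality holds because the center of the shorter interval lies in the longer one.

We have $\zeta\min\{\beta\omega,1\}=\omega$ and $\beta\ge\lambda\sqrt{k/2}$. The expectation over $h$ is thus at least
$$c\min\{\beta\omega,\,1,\,\omega/v\}\ge c\,\pi_i\min\big\{\lambda\sqrt k,\,1,\,\sqrt{\kappa/n}\big\}.$$
Averaging over $X_i$ and using (8), then (7) and $k\ge1$, we obtain
$$U_n\ge c\min\Big\{\frac{\bar\pi\sqrt k}{\sqrt{1+n\bar\pi}},\ \bar\pi,\ \bar\pi\sqrt{\frac k{pn}}\Big\}\ge c\min\Big\{p,\sqrt{\frac{pk}n}\Big\}.\qquad∎$$

**Remark.** The covariance does give the right rate under a fourth-moment condition, with no independence. Suppose that $\mathbb E\langle x,X\rangle^4\le Q(\mathbb E\langle x,X\rangle^2)^2<\infty$ for all $x$. For any $T$, the variable $W=\operatorname{dist}(X,T)^2$ then satisfies $\mathbb EW^2\le Q(\mathbb EW)^2$. If $\dim T\le k<k_\gamma/2$, then $\mathbb EW>2\gamma^2k$, and the Paley–Zygmund inequality gives $\mathbb P(W>\gamma^2k)\ge1/(4Q)$. Hence $d(1/(5Q))\ge k_\gamma/2$. Together with Corollary 3.3, this shows that for $n\ge k_\gamma\ge1$ the quantity $U_n+n^{-1/2}$ is of order $\sqrt{k_\gamma/n}$, with constants depending only on $Q$.

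**Remark.** The logarithm in the upper bound is sometimes needed. For each $j\le J$, take $2^j$ atoms of mass $4^{-j}$, and put the remaining mass at the origin. Make the atoms orthogonal, and long enough that every sign pattern is realized with margin $\gamma$. Then $d(p)\le4/p$, so $r_n\le2/\sqrt n$. For $n=4^J$, taking the majority label on each atom in (8) gains $c/\sqrt n$ for each $j$. Thus $U_n\ge cJ/\sqrt n$.

### 3.4 The margin bound

The gap between $L_0$ and $L_\gamma$ could conceal the overfitting found above. The next theorem shows that, for suitable labels, it does not.

**Theorem 3.6.** *For every $\mu$, $\gamma$ and $0<\varepsilon<1/4$,*
$$c\,\varepsilon^2d(4\varepsilon)-C/\varepsilon\le M(\varepsilon)\le C\,d(\varepsilon/2)/\varepsilon^2.$$

*Proof.* The upper bound follows from Theorem 3.2 and (2).

For the lower bound, let $p=4\varepsilon$ and $k=d(p)-1$. Put $c_1=1/100$ and $\beta=c_1\sqrt k$, and let $n$ be the largest integer with $\sqrt{2n}\le c_1p\beta$. We may assume $np\ge100$, since otherwise the claim is vacuous. We show that the margin bound fails at this $n$.

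Apply Lemma 3.4 with $\kappa=k/2$ and $\theta=\gamma^2k/2$. The subspace in (b) has dimension at most $k<d(p)$, so the set $O=\{x:q(x)>\theta\}$ has mass greater than $p$. On $O$ we have $\pi>1/2$ and $s>\gamma\sqrt k$. Let $\Sigma=\mathbb E\,\psi\psi^\top$ and $\nu(x)^2=\psi(x)^\top\Sigma\psi(x)$. Then $\operatorname{tr}\Sigma\le1$ and $\nu(x)^2\le2/k$.

Draw $G\sim N(0,\Sigma)$. Give $x$ the label $y(x)=-1$ if $\langle G,\psi(x)\rangle\ge0$, and $y(x)=1$ otherwise. Extend the sample by $n$ independent auxiliary examples, and define
$$\chi_j=Y_j\psi_j,\qquad h=\sum_{j\le n}(\chi_j-\chi_{n+j}),\qquad w=\frac4{\sqrt k}A^{1/2}(\beta G+h).$$

*Norm.* Given $G$, the summands of $h$ are independent and centered. So $\mathbb E\|\beta G+h\|^2\le\beta^2+2n\le2\beta^2$, and $\mathbb P(\|w\|>1)\le32c_1^2$.

*Test error.* Fix $x$. We have $y(x)\langle\beta G,\psi(x)\rangle=-\beta\nu(x)|g|$ for a standard Gaussian $g$. Given $G$, the variable $\langle h,\psi(x)\rangle$ has second moment at most $2n\nu(x)^2$. If $\nu(x)=0$, then $\langle w,x\rangle=0$ almost surely, which counts as an error. Otherwise Chebyshev's inequality gives
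$$\mathbb P\big(y(x)\langle w,x\rangle>0\big)\le\mathbb E\min\Big\{1,\frac{2n}{\beta^2g^2}\Big\}\le\frac{2\sqrt{2n}}\beta\le2c_1p.$$
Integrating over $x$ and using Markov's inequality, $\mathbb P(L_0(w)<1-p/4)\le8c_1$.

*Training error.* The margin of example $i$ is $4s_i(\pi_i+\xi_i)/\sqrt k$, where $\xi_i=\langle\beta G+h-\chi_i,\chi_i\rangle$. It exceeds $\gamma$ if $X_i\in O$ and $|\xi_i|\le1/4$. Given $X_i$, the $L^2$ norm of $\xi_i$ is at most $(\beta+\sqrt{2n})\nu(X_i)\le3c_1$. So $|\xi_i|>1/4$ has conditional probability at most $144c_1^2$.

By Markov's inequality, more than $n\mu(O)/4$ examples lie in $O$ and have margin at most $\gamma$ with probability at most $576c_1^2$. By Chebyshev's inequality, fewer than $3n\mu(O)/4$ examples lie in $O$ with probability at most $16/(np)$.

The four failure probabilities sum to less than $1/2$. When none of the failures occurs, $w\in B$, $L_0(w)\ge1-p/4$ and $\hat L_\gamma(w)<1-p/2$, so $L_0(w)>\hat L_\gamma(w)+\varepsilon$. For some fixed value of $G$, and hence some fixed labeling, this has probability at least $1/2$. Thus $M(\varepsilon)>n$. ∎

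## 4 Sample complexity: given labels

We now fix the joint distribution $D$. Call a subspace $T$ a *$k$-witness for $(a,b,\gamma)$* if $\dim T\le k$ and every $w\in B$ satisfies
$$L^{T,k}_\gamma(w)\le a\quad\Longrightarrow\quad L_0(w)\le b .$$
Let $K_\gamma(a,b)$ be the least $k$ for which a $k$-witness exists. This is a property of $D$ alone, and involves no sampling. It is nondecreasing in $a$, and nonincreasing in $b$ and $\gamma$. For $a\le b$ it is at most $d(b-a)\le N$, by (2).

**Theorem 4.1.** *Let $0<\varepsilon\le a\le1$ and $a+\varepsilon\le b$. For every $D$ and $\gamma$,*
$$\frac\varepsilon{100}\,K_{(1+\sqrt\varepsilon)\gamma}(a-\varepsilon,\,2b)-\frac{11}{\varepsilon^2}\ \le\ M_\gamma(a,b)\ \le\ \frac C{\varepsilon^2}\,K_\gamma(a+\varepsilon,\,b).$$

The upper bound is immediate from Theorem 3.2. The lower bound requires its converse: a small perturbation of a classifier can collect the extra margin $\operatorname{dist}(x,T)/\sqrt k$ on almost all of the sample.

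### 4.1 Memorizing the sample

**Lemma 4.2.** *Let $\eta>0$, and suppose that there is no $k$-witness for $(a,2b,(1+\eta)\gamma)$. For every $n\ge1$ there is a random vector $w$, depending on the sample and on auxiliary randomness, such that:*

*(i) $\mathbb P(\|w\|>1)\le4n/(k\eta^2)$.*

*(ii) $\mathbb P(L_0(w)>b)\ge1/2$.*

*(iii) $\langle w,Z_i\rangle>\gamma$ unless one of two events $E_i,F_i$ occurs. The $E_i$ are independent and have probability at most $a$. Each $F_i$ has probability at most $2n/k$.*

*Proof.* We first choose a subspace. Let $V$ be the span of $2n-1$ independent draws from $\mu$, and let $X$ be a further draw. Let $T$ be the sum of $t=\lfloor k/(2n)\rfloor$ independent copies of $V$, so that $\dim T\le k$. If $\operatorname{dist}(X,V)<\operatorname{dist}(X,T)$, then $V$ is strictly closer to $X$ than all its copies. By symmetry this has probability at most $1/(t+1)\le2n/k$. We can therefore fix a deterministic $T$ with $\dim T\le k$ and
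$$\mathbb P\big(\operatorname{dist}(X,V)<\operatorname{dist}(X,T)\big)\le2n/k. \tag{9}$$
Since $T$ is not a witness, some $w_0\in B$ has $L^{T,k}_{(1+\eta)\gamma}(w_0)\le a$ and $L_0(w_0)>2b$.

Extend the sample by independent examples $Z_{n+1},\dots,Z_{2n}$. For $i\le2n$, write the component of $Z_i$ orthogonal to the other $2n-1$ points as $\rho_ie_i$. Here $\rho_i\ge0$, and $e_i$ is a unit vector, or zero if $\rho_i=0$. Then $\langle e_i,Z_j\rangle=\rho_i\mathbf 1\{i=j\}$. Define
$$u=\frac1{\sqrt k}\sum_{i\le n}(e_i-e_{n+i}),\qquad w=\frac{w_0+u}{1+\eta}.$$
Exchanging $Z_i$ with $Z_{n+i}$ preserves the joint law. It negates the $i$-th summand of $u$ and leaves the others unchanged. Hence the cross terms in $\mathbb E\|u\|^2$ vanish, and $u$ has the same law as $-u$.

It follows that $\mathbb E\|u\|^2\le4n/k$. Since $\|w\|>1$ implies $\|u\|>\eta$, this proves (i).

For (ii), let $f(x)=\mathbb P(\langle w_0,Z\rangle\le0\text{ and }\langle x,Z\rangle\le0)$ for a fresh example $Z$. Then $L_0(w)\ge f(u)$, while $f(u)+f(-u)\ge L_0(w_0)>2b$. By symmetry, $f(u)>b$ with probability at least $1/2$.

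For (iii), note that $(1+\eta)\langle w,Z_i\rangle=\langle w_0,Z_i\rangle+\rho_i/\sqrt k$ for $i\le n$. Take
$$E_i=\Big\{\langle w_0,Z_i\rangle+\operatorname{dist}(X_i,T)/\sqrt k\le(1+\eta)\gamma\Big\},\qquad F_i=\{\rho_i<\operatorname{dist}(X_i,T)\}.$$
The claims follow from the choice of $w_0$ and from (9). ∎

*Proof of the lower bound in Theorem 4.1.* Let $k=K_{(1+\sqrt\varepsilon)\gamma}(a-\varepsilon,2b)-1$ and $n=\lfloor\varepsilon k/100\rfloor$. If $n<10/\varepsilon^2$, the claimed bound is at most $1$. Otherwise apply Lemma 4.2 with $\eta=\sqrt\varepsilon$ and with $a-\varepsilon$ in place of $a$. Then:

- $\|w\|>1$ with probability at most $0.04$.
- More than $\varepsilon n/2$ of the $F_i$ occur with probability at most $0.04$, by Markov's inequality.
- More than $(a-\varepsilon/2)n$ of the $E_i$ occur with probability at most $1/(n\varepsilon^2)\le0.1$, by Chebyshev's inequality.

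So with probability at least $0.32$, some $w\in B$ has $\hat L_\gamma(w)\le a$ and $L_0(w)>b$. Hence $M_\gamma(a,b)\ge n+1>\varepsilon k/100$. ∎

### 4.2 Margin-error minimization

**Corollary 4.3.** *For every $D$ and $0<\tau\le\varepsilon/2\le1/2$,*
$$\frac\tau{200}\,K_{(1+\sqrt\tau)\gamma}\big(\tau/2,\ 2(\ell+\varepsilon)\big)-\frac{44}{\tau^2}\ \le\ m_\tau(\varepsilon)\ \le\ \frac C{\tau^2}\,K_\gamma(\ell+2\tau,\ \ell+\varepsilon).$$

*Proof.* Every $w\in B$ with $\hat L_\gamma(w)\le\tau$ is within $\tau$ of the minimum. Hence $m_\tau(\varepsilon)\ge M_\gamma(\tau,\ell+\varepsilon)$, and Theorem 4.1 with accuracy $\tau/2$ gives the lower bound.

For the upper bound, let $k=K_\gamma(\ell+2\tau,\ell+\varepsilon)$, with witness $T$, and let $n\ge Ck/\tau^2$. By Hoeffding's inequality, $\min_B\hat L_\gamma\le\ell+\tau/2$ with probability at least $7/8$. By Theorem 3.2, $L^{T,k}_\gamma\le\hat L_\gamma+\tau/2$ on $B$ with probability at least $7/8$. On both events, every $w$ within $\tau$ of the minimum has $L^{T,k}_\gamma(w)\le\ell+2\tau$, and so $L_0(w)\le\ell+\varepsilon$. ∎

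**Remark.** When $\ell=O(\tau)$, the arguments of $K$ on the two sides agree up to constant factors. The lower bound is also informative at higher noise, throughout the range $\varepsilon<1/2-\ell$. There the vector $w=0$, which has $L_0=1$, forces every $k$-witness to have more than a $\tau/2$-fraction of $\mu$ within distance $2\gamma\sqrt k$, whatever the labels.

For exact minimizers we tie the tolerance to the dimension. Let $K^*_\gamma(b)$ be the least $k$ for which there is a $k$-witness for $(k^{-1/2},b,\gamma)$.

**Corollary 4.4.** *For every $D$ with $\ell=0$ and every $\varepsilon>0$,*
$$c\sqrt{K^*_{2\gamma}(2\varepsilon)}\ \le\ m_0(\varepsilon)\ \le\ C\,K^*_\gamma(\varepsilon)^2 .$$

*Proof.* Since $\ell=0$, almost surely $\min_B\hat L_\gamma=0$. Let $k=K^*_\gamma(\varepsilon)$, with witness $T$. For $n\ge Ck^2$, Theorem 3.2 shows that with probability at least $3/4$ every minimizer has $L^{T,k}_\gamma\le k^{-1/2}$. This gives the upper bound.

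For the lower bound, let $k=K^*_{2\gamma}(2\varepsilon)-1$ and $n=\lfloor\sqrt k/10\rfloor$. We may assume $n\ge1$. Apply Lemma 4.2 with $\eta=1$, $a=k^{-1/2}$ and $b=\varepsilon$. The probability that $\|w\|>1$, or that any $E_i$ or $F_i$ occurs, is at most
$$4n/k+n/\sqrt k+2n^2/k\le0.16.$$
So with probability greater than $1/4$, some exact minimizer has error greater than $\varepsilon$. ∎

**Remark.** Exact and tolerant minimization can have different sample complexities. Fix $\varepsilon<1/2$ and $0<\tau\le\varepsilon/2$. Let $e_0,\dots,e_H$ be orthonormal, and let $Z$ be uniform on the $2H$ points
$$3\gamma e_0\pm\gamma\sqrt{\varepsilon H}\,e_j,\qquad1\le j\le H.$$
The vector $e_0$ shows that $\ell=0$.

By the birthday bound, a sample of size at least $C\sqrt H$ contains both signs for some $j$ with probability at least $3/4$. Any $w\in B$ with margin above $\gamma$ on this pair has $\langle w,e_0\rangle>1/3$. It can then err only at indices with $\langle w,e_j\rangle^2>1/(\varepsilon H)$, and there are at most $\varepsilon H$ of them. Thus $m_0(\varepsilon)=O(\sqrt H)$.

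Now let $\dim T\le k\le\tau H/8$. At most $2(k+1)$ of the $e_j$ have squared projection at least $1/2$ on $T+\mathbb Re_0$. For the other indices, $\operatorname{dist}(Z,T)>2\gamma\sqrt k$. Hence $L^{T,k}_{2\gamma}(0)\le\tau/2$, so $K_{2\gamma}(\tau/2,2\varepsilon)>\tau H/8$, and Corollary 4.3 gives $m_\tau(\varepsilon)=\Omega(H)$. In this example a single pair of training points decides the success of exact minimization.

## 5 Estimating the dimension from unlabeled data

The definition of $d(p)$ asks for the best subspace in the presence of outliers, a type of problem that is computationally hard in general [8]. As in [6], we settle for a bicriteria approximation. In our setting the span of a few random points is a good enough witness.

**Theorem 5.1.** *Given $p\ge0$, $0<\eta\le1/2$, $0<\delta<1$ and samples from $\mu$, one can compute an integer $t$ such that, with probability at least $1-\delta$,*
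$$d(p+3\eta)\le t\le4d(p)/\eta .$$
*On the same event, the number of samples, inner products and arithmetic operations is polynomial in $d(p)$, $1/\eta$ and $\log(1/\delta)$.*

The algorithm estimates the following probability, in which all points are independent draws from $\mu$:
$$\Lambda(t)=\mathbb P\Big(\operatorname{dist}\big(X_{t+1},\operatorname{span}(X_1,\dots,X_t)\big)>\gamma\sqrt t\Big).$$

**Lemma 5.2.** *(a) If $\Lambda(t)\le p$, then $d(p)\le t$.*

*(b) If $\mu$ is $(p,k)$-elastic and $t\ge4k$, then $\Lambda(t)\le p+2k/t$.*

*Proof.* For (a), some realization of the span is a witness, by averaging.

For (b), let $T$ be a witness. Let $I$ be the set of indices $i\le t+1$ such that $X_i$ is within $\gamma\sqrt k$ of $T$, but farther than $2\gamma\sqrt k$ from the span of the other $t$ points. We claim that $|I|\le2k$.

For each $i\in I$ there is a vector $x_i^*$ of norm at most $1/(2\gamma\sqrt k)$ with $\langle x_i^*,X_j\rangle=\mathbf 1\{i=j\}$. The $I\times I$ identity matrix is therefore the sum
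$$\big(\langle x_i^*,P_TX_j\rangle\big)_{i,j}+\big(\langle x_i^*,X_j-P_TX_j\rangle\big)_{i,j}.$$
The first matrix has rank at most $k$. The second acts as the identity on the kernel of the first, so its nuclear norm is at least $|I|-k$. It is also a product of two matrices with Frobenius norms at most $\sqrt{|I|}/(2\gamma\sqrt k)$ and $\gamma\sqrt{k|I|}$, so its nuclear norm is at most $|I|/2$. This proves the claim.

By exchangeability, $\mathbb P(t+1\in I)\le2k/(t+1)$. Since $\gamma\sqrt t\ge2\gamma\sqrt k$, the event defining $\Lambda(t)$ implies that $t+1\in I$ or $\operatorname{dist}(X_{t+1},T)>\gamma\sqrt k$. ∎

*Proof of Theorem 5.1.* For $t=1,2,4,\dots$, estimate $\Lambda(t)$ from $O(\eta^{-2}\log(4t/\delta))$ independent trials. Return the first $t$ whose estimate is at most $p+2\eta$. Each trial needs the Gram matrix of $t+1$ points and $O(t^3)$ arithmetic operations.

By Hoeffding's inequality and a union bound, all estimates are within $\eta$ of the truth with probability at least $1-\delta$. On this event, Lemma 5.2(b) shows that the algorithm stops no later than the first $t\ge2d(p)/\eta$. The returned value has $\Lambda(t)\le p+3\eta$, and Lemma 5.2(a) completes the proof. ∎

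## 6 Conclusion

We showed that a tradeoff between dimension and pointwise distortion controls large-margin generalization from both sides, for every distribution. With worst-case labels it determines when the margin bound holds, and nearly determines the convergence rate of the ramp loss. With given labels it determines when a small training margin error guarantees a small test error.

Two questions about minimizers remain. The bounds of Corollary 4.3 need not match when the noise level is much larger than the tolerance, and Corollary 4.4 leaves a polynomial gap for exact minimization. The example in Section 4.2 suggests that closing the latter gap requires a quantity sensitive to rare linear dependencies within the sample.
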